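\documentclass[prl,aps,10pt,reprint]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bmu}{{\bm{\mu}}}
\newcommand{\bs}{{\bm{s}}}
\newcommand{\br}{{\bm{r}}}
\newcommand{\bzero}{{\bm{0}}}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{Why does Pauli tomography of white noise produce a semicircle?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Knips \textit{et al.} found that, in overcomplete Pauli tomography of the completely mixed state, the eigenvalues of the linear estimate follow a Wigner semicircle in the limit of many qubits.
We give a short proof that reduces the problem to a single qubit.
It yields almost sure convergence, both in the Gaussian approximation and for exact multinomial counts with any number of events per setting.
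It also covers Poissonian counts with a mean of at least one event per setting, where the radius carries a factor that tends to one as the mean grows.
\end{abstract}

\maketitle

\textit{Introduction.---}Quantum state tomography reconstructs a density matrix from a finite number of measurement results~\cite{ParisRehacek}.
Its simplest form, linear inversion, is unbiased but frequently returns negative eigenvalues.
Knips \textit{et al.}~\cite{Knips} traced this to a semicircle law~\cite{Wigner} for the estimate of the completely mixed state.
They treat the estimated correlations as independent Gaussian variables, evaluate the moments up to the sixth, and discard crossing terms by counting commuting and anticommuting Pauli operators.
This count does not keep track of the unequal variances of the correlations, and their second derivation, from a matrix model, assumes equal variances.

Semicircles were later obtained for covariant measurements~\cite{Acharya}, and Gaussian errors in Pauli tomography were compared with the Gaussian unitary ensemble (GUE)~\cite{Keenan}.
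Related sums of Pauli operators with equal weights have been treated by moments~\cite{ErdosSchroder,Crew} and by Lindeberg's method~\cite{Chen}.
For unequal variances and non-Gaussian noise one can turn to the theories of second-order matrix concentration, intrinsic freeness, and universality~\cite{Tropp,BBvH,BvH}, which give much more but rest on substantial matrix analysis.

Here, we prove the law without these tools and without estimating any crossing term.
The variances of the correlations form a \emph{product} probability distribution.
Each pairing in a moment therefore contributes the $n$th power of a single-qubit average of signs.
For a crossing pairing both signs occur, so this power tends to zero.
A second product over qubits extends the proof from Gaussian noise to the actual counts.

The ingredients have a history.
The reduction to noncrossing pairings is standard~\cite{Speicher,NicaSpeicher} and is also the plan of Refs.~\cite{Knips,ErdosSchroder,Crew}, the closest earlier proofs.
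Factorizing the terms of a moment over tensor factors is familiar from other tensor product models~\cite{Sniady,AHH,CYY}.
Our contribution is to show that this one device handles the crossings, the unequal variances, the fluctuations, and the dependence between correlations taken from the same data.

\textit{The linear estimate.---}For each setting $\bs\in\{1,2,3\}^n$, qubit $i$ is measured in the eigenbasis of $\sigma_{s_i}$.
One records $N_\bs$ outcomes $\br\in\{-1,1\}^n$, with relative frequencies $f^\bs_\br$.
Throughout, the true state is completely mixed, so all outcomes are independent and uniformly distributed.
Each nonempty set $A$ of qubits gives an observed correlation
\begin{equation}
t_{\bs,A}=\sum_\br f^\bs_\br\prod_{i\in A}r_i .
\label{eq:t}
\end{equation}
Let $\bs|A$ be the string that agrees with $\bs$ on $A$ and is $0$ elsewhere.
A nonzero string $\bmu\in\{0,1,2,3\}^n$ with $j(\bmu)$ zeros arises in this way from $3^{j(\bmu)}$ settings.
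Averaging over them gives
\begin{align}
\tilde T_\bmu&=3^{-j(\bmu)}\sum_{(\bs,A):\,\bs|A=\bmu}t_{\bs,A},
\label{eq:T}\\
\tilde\varrho&=2^{-n}\Big(\openone+\sum_{\bmu\ne\bzero}\tilde T_\bmu\sigma_\bmu\Big),
\label{eq:rho}
\end{align}
where $\sigma_\bmu=\sigma_{\mu_1}\otimes\dots\otimes\sigma_{\mu_n}$ and $\sigma_0=\openone$.

We consider the three descriptions of the noise that appear in Ref.~\cite{Knips}.
\begin{itemize}
\item[(G)] \textit{Gaussian.} The $\tilde T_\bmu$ are replaced by independent centered Gaussian variables of variance $1/(3^{j(\bmu)}N)$.
\item[(M)] \textit{Multinomial.} $N_\bs=N$ for all $\bs$.
\item[(P)] \textit{Poissonian.} The $N_\bs$ are independent Poisson variables of mean $N$, and $f^\bs_\br=0$ if $N_\bs=0$.
\end{itemize}
Let $v$ be the variance of a full correlation, that is, of $\tilde T_\bmu$ with $j(\bmu)=0$.
In (G) and (M), $v=1/N$.
In (P), $v=\E[N_\bs^{-1};N_\bs\ge1]$, and $Nv\to1$ as $N\to\infty$ (see SM~3).

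\textit{Spectrum in the limit of many qubits.---}Define the center, the radius, and the rescaled estimate by
\begin{equation}
c=2^{-n},\quad R=2\Big(\frac56\Big)^{n/2}\sqrt v,\quad H=\frac2R(\tilde\varrho-c\openone).
\label{eq:R}
\end{equation}
We write $\tr$ for the trace divided by the dimension.

\begin{theorem}
Let $N=N(n)\ge1$ be arbitrary, and an integer in \textup{(M)}.
In each of the models \textup{(G)}, \textup{(M)}, \textup{(P)} for the completely mixed state, and for every integer $k\ge1$,
\begin{equation}
\tr H^k\longrightarrow m_k=\frac1{2\pi}\int_{-2}^{2}x^k\sqrt{4-x^2}\,{\rm d}x
\label{eq:main}
\end{equation}
as $n\to\infty$, in expectation and almost surely.
The empirical eigenvalue distribution of $H$ converges weakly to the semicircle distribution on $[-2,2]$, on average and almost surely.
\end{theorem}

Thus the eigenvalues of $\tilde\varrho$ follow a semicircle with center $c$ and radius $R$.
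Ref.~\cite{Knips} also gives the radius in the form $2\sqrt{(10^n-1)/(12^nN)}$.
For $v=1/N$ this is $R\sqrt{1-10^{-n}}$, so either form can be used in the theorem.

The reason for the theorem becomes visible on writing
\begin{equation}
H=\sum_{\bmu\ne\bzero}h_\bmu\sigma_\bmu,\qquad
h_\bmu=\Big(\frac3{10}\Big)^{n/2}\frac{\tilde T_\bmu}{\sqrt v}.
\label{eq:H}
\end{equation}
The variance of $h_\bmu$ is $3^{n-j(\bmu)}/10^n$, which equals
\begin{equation}
p(\bmu)=\prod_{i=1}^np_{\mu_i},\quad
(p_0,p_1,p_2,p_3)=\tfrac1{10}(1,3,3,3).
\label{eq:p}
\end{equation}
This is the distribution of a string with independent letters.
The trace of a product of Pauli operators also factorizes over the qubits, and one finds
\begin{equation}
\E\tr H^k=\sum_{\pi}w(\pi)^n+O\big((3/4)^n\big).
\label{eq:power}
\end{equation}
Here $\pi$ runs over the pairings of $k$ points, and $w(\pi)$ does not depend on $n$.
It equals $1$ if $\pi$ is noncrossing and has modulus less than $1$ otherwise.
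SM~1 contains the complete proof for (G), the model in which Ref.~\cite{Knips} carries out its proof.
SM~2 and SM~3 extend it to (M) and (P).

\textit{Schemes with equal variances.---}Ref.~\cite{Knips} also considers independent Gaussian correlations that all have variance $1/N$.
With $R=2/\sqrt N$, the coefficients of $H$ then have variance $4^{-n}$, which is Eq.~(\ref{eq:p}) with all four weights equal to $1/4$.
The proof in SM~1 applies with these weights and gives the semicircle of radius $2/\sqrt N$.

In this case $H$ is the traceless part of a GUE matrix.
Following Ref.~\cite{Keenan}, one can couple the overcomplete scheme to the GUE by using the same standard Gaussian variables in both.
On the scale $R$, however, the two matrices do not approach each other.
Up to the negligible identity term, the expected normalized trace of their squared difference is
\[
\sum_\bmu\big(\sqrt{p(\bmu)}-2^{-n}\big)^2
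=2-2\Big(\frac{1+3\sqrt3}{2\sqrt{10}}\Big)^n\longrightarrow2 .
\]
So this coupling does not give the theorem.

\textit{A necessary number of measurements.---}Consider (G) or (M), and put $N_0=4(10/3)^n$.
To leading order, this is the threshold of Ref.~\cite{Knips} for white noise.
An eigenvalue of $\tilde\varrho$ is negative exactly when the corresponding eigenvalue of $H$ lies below $-2c/R=-2\sqrt{N/N_0}$.
Suppose that $N/N_0\to\kappa<1$.
As the semicircle distribution has no atoms, the theorem shows that the fraction of negative eigenvalues tends almost surely to
\begin{equation}
\frac1\pi\Big(\arccos\sqrt\kappa-\sqrt{\kappa(1-\kappa)}\Big)>0 .
\end{equation}
The estimate is then unphysical for all large $n$.
A limiting distribution cannot exclude a few outlying eigenvalues, so we make no claim that $\kappa>1$ is sufficient.
Nor do we treat the approximate description of noisy low rank states that Ref.~\cite{Knips} builds on the semicircle law.

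\textit{Conclusions.---}The semicircle in Pauli tomography of white noise comes from one anticommutation relation on one qubit, raised to the $n$th power.
No Gaussian approximation is needed, and the law holds in the limit of many qubits even with a single event per setting.

\clearpage

\section*{\large Supplemental Material}

\section{SM~1: Proof for Gaussian correlations}

A \emph{pairing} of $\{1,\dots,k\}$ is a partition into sets of size two. There is none for odd $k$.
It is \emph{crossing} if it contains pairs $\{a,a'\}$ and $\{b,b'\}$ with $a<b<a'<b'$.
We use three textbook facts~\cite{NicaSpeicher,Billingsley}.
\begin{itemize}
\item The semicircle moment $m_k$ is the number of noncrossing pairings of $\{1,\dots,k\}$.
\item If all moments of a sequence of probability measures converge to those of a compactly supported one, the sequence converges weakly to it.
\item Centered jointly Gaussian variables obey Wick's formula, $\E[g_1\cdots g_k]=\sum_\pi\prod_{\{a,b\}\in\pi}\E[g_ag_b]$, where $\pi$ runs over the pairings.
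\end{itemize}
Constants in $O(\cdot)$ depend only on $k$.

\subsection{Moments as sums over pairings}

Given a pairing $\pi$, draw one string from the distribution~(\ref{eq:p}) for each pair, independently, and place it at both positions of that pair.
This defines random strings $\bmu^1,\dots,\bmu^k$.
Denote the average over them by $\E_\pi$.
For every complex function $F$ of $k$ strings with $|F|\le1$,
\begin{multline}
\sum_{\bmu^1,\dots,\bmu^k\ne\bzero}\E[h_{\bmu^1}\cdots h_{\bmu^k}]\,F(\bmu^1,\dots,\bmu^k)\\
=\sum_\pi\E_\pi F+O\big((3/4)^n\big).
\label{eq:wick}
\end{multline}
Indeed, by Wick's formula the left side is $\sum_\pi\E_\pi F$ with the draws that contain $\bzero$ omitted, and these have probability at most $kp_0^n$.
The rest of SM~1 uses only Eq.~(\ref{eq:wick}).

\subsection{Reduction to a single qubit}

The left side of Eq.~(\ref{eq:wick}) is $\E\tr H^k$ for
\begin{equation}
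F=\tr(\sigma_{\bmu^1}\cdots\sigma_{\bmu^k})
=\prod_{i=1}^n\tr(\sigma_{\mu^1_i}\cdots\sigma_{\mu^k_i}).
\end{equation}
Under $\E_\pi$ the $n$ factors are independent and identically distributed.
Hence $\E_\pi F=w(\pi)^n$, which is Eq.~(\ref{eq:power}), with
\begin{equation}
w(\pi)=\E_\pi\tr(\sigma_{\mu^1_1}\cdots\sigma_{\mu^k_1}).
\end{equation}
This is an average over all ways of assigning one of the $2\times2$ matrices $\sigma_0,\dots,\sigma_3$ to each pair.
Every assignment has a positive weight, independent of $n$, and gives a trace of modulus at most $1$.

If $\pi$ is noncrossing, a shortest pair consists of neighbors.
Remove it using $\sigma^2=\openone$ and repeat.
Every assignment gives trace $1$, so $w(\pi)=1$.

If $\pi$ is crossing, assigning $\openone$ to all pairs gives $+1$.
Assigning $\sigma_1$ and $\sigma_3$ to two pairs that cross, and $\openone$ to the others, gives $\tr(\sigma_1\sigma_3\sigma_1\sigma_3)=-1$.
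So $|w(\pi)|<1$, and $w(\pi)^n\to0$.

Therefore $\E\tr H^k\to m_k$ for all $k$, and the averaged eigenvalue distribution converges to the semicircle.
This is the statement derived in SM~2 of Ref.~\cite{Knips}.

\subsection{Almost sure convergence}

To compute $\E(\tr H^k)^2$, apply Eq.~(\ref{eq:wick}) to $2k$ strings and
\[
F=\tr(\sigma_{\bmu^1}\cdots\sigma_{\bmu^k})\,\tr(\sigma_{\bmu^{k+1}}\cdots\sigma_{\bmu^{2k}}).
\]
Again each pairing contributes the $n$th power of a single-qubit average.
The pairings in which no pair joins the two traces add up to $(\sum_\pi w(\pi)^n)^2$, which is $(\E\tr H^k)^2+O((3/4)^n)$.
If some pair joins the two traces, assigning $\sigma_1$ to it and $\openone$ to the others gives $(\tr\sigma_1)^2=0$, so the average has modulus less than $1$.

The variance of $\tr H^k$ thus decays exponentially in $n$.
By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely $\tr H^k\to m_k$ for all $k$, however the experiments for different $n$ are coupled.
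Weak convergence follows, and the theorem is proved for (G).\hfill$\square$

\section{SM~2: Proof for multinomial counts}

It suffices to establish Eq.~(\ref{eq:wick}).

\subsection{Correlations within one setting}

Put $x_{\bs,A}=t_{\bs,A}/\sqrt v$.
These variables have three properties.
\begin{itemize}
\item[(a)] The families $(x_{\bs,A})_A$ for different settings $\bs$ are independent.
\item[(b)] $\E[x_{\bs,A_1}\cdots x_{\bs,A_m}]=0$ if some qubit lies in an odd number of the sets $A_1,\dots,A_m$.
\item[(c)] $\E x_{\bs,A}^2=1$ and $|\E[x_{\bs,A_1}\cdots x_{\bs,A_m}]|\le K_m$, where $K_m$ depends only on $m$.
\end{itemize}
Property (a) holds by construction.
For (b), reverse all outcomes of that qubit.
This preserves the distribution of the data and changes the sign of the product.
For (c), note that $x_{\bs,A}$ is a sum of $N$ independent uniform signs divided by $\sqrt N$.
Each moment of a sign lies between $0$ and the corresponding moment of a standard Gaussian variable, so expanding the power gives
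\begin{equation}
\E x_{\bs,A}^{2m}\le(2m-1)!!\,.
\label{eq:khintchine}
\end{equation}
H\"older's inequality now gives (c) with $K_m=\sqrt{(2m-1)!!}$.

\subsection{Recovering the sum over pairings}

By Eqs.~(\ref{eq:T}) and~(\ref{eq:H}),
\begin{equation}
h_\bmu=30^{-n/2}\sum_{(\bs,A):\,\bs|A=\bmu}3^{|A|}x_{\bs,A}.
\end{equation}
Insert this into the left side of Eq.~(\ref{eq:wick}), which becomes a sum over $(\bs^1,A_1),\dots,(\bs^k,A_k)$.
Sort the terms by the partition of $\{1,\dots,k\}$ in which $a$ and $b$ share a block exactly when $\bs^a=\bs^b$.
By (a), the expectation factorizes over the blocks.
Since $|F|\le1$, the contribution of a partition has modulus at most $\prod_BW_{|B|}$, where $B$ runs over its blocks and
\begin{equation}
W_m=30^{-mn/2}\sum_{\bs}\sum_{A_1,\dots,A_m\ne\emptyset}
\Big|\E\prod_{a=1}^m3^{|A_a|}x_{\bs,A_a}\Big| .
\end{equation}
By (b), $W_1=0$.
For $m\ge2$, use (b) and (c), allow empty sets, and sum qubit by qubit.
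Each qubit has three choices of $s_i$ and lies in an even number $l$ of the sets, so
\begin{equation}
W_m\le K_m\bigg[\frac{3}{30^{m/2}}\sum_{l\text{ even}}\binom ml3^l\bigg]^n .
\end{equation}
The sum over $l$ equals $\frac12[4^m+(-2)^m]\le10\cdot4^{m-2}$.
The bracket is therefore at most $(4/\sqrt{30})^{m-2}\le(3/4)^{m-2}$.
Hence every partition that is not a pairing contributes $O((3/4)^n)$.

Now let the partition be a pairing $\pi$.
By (b) and (c), the two positions of a pair must carry the same set $A$, and the pair then has weight
\begin{equation}
\frac{9^{|A|}}{30^n}=\frac1{3^n}\Big(\frac9{10}\Big)^{|A|}\Big(\frac1{10}\Big)^{n-|A|}.
\end{equation}
This is the probability of $(\bs,A)$ when $\bs$ is uniform and each qubit independently joins $A$ with probability $9/10$.
For this choice, $\bs|A$ has the distribution~(\ref{eq:p}).
So $\pi$ contributes $\E_\pi F$, with those draws omitted in which two pairs receive the same setting or some set is empty.
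They have probability at most $k^23^{-n}+k10^{-n}$.
This proves Eq.~(\ref{eq:wick}), and with it the theorem for (M).\hfill$\square$

\section{SM~3: Proof for Poissonian counts}

The derivation of Eq.~(\ref{eq:wick}) in SM~2 used only (a)--(c).
Properties (a) and (b) hold in (P) for the same reasons, so only (c) has to be checked.

Write $L=N_\bs$.
Given $L\ge1$, the correlation $t_{\bs,A}$ is the mean of $L$ independent signs.
Thus $\E t_{\bs,A}^2=\E[L^{-1};L\ge1]=v$, and Eq.~(\ref{eq:khintchine}) gives
\[
\E t_{\bs,A}^{2m}\le(2m-1)!!\;\E[L^{-m};L\ge1].
\]
Shifting the index in the Poisson series shows that
\begin{align}
\E\frac1{(L+1)\cdots(L+m)}&=\frac{\Pr(L\ge m)}{N^m}\le\frac1{N^m},
\label{eq:poisson}\\
v\ge\E\Big[\frac1{L+1};L\ge1\Big]&=\frac{\Pr(L\ge2)}N\ge\frac1{4N},
\label{eq:vlower}
\end{align}
where the last step uses $N\ge1$ and $1-2/e>1/4$.
For $L\ge1$ we have $L+i\le(i+1)L$, so Eq.~(\ref{eq:poisson}) gives $\E[L^{-m};L\ge1]\le(m+1)!\,N^{-m}$.
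Together with Eq.~(\ref{eq:vlower}), this yields
\[
\E x_{\bs,A}^{2m}\le4^m(m+1)!\,(2m-1)!!\,.
\]
H\"older's inequality gives (c), and the theorem is proved for (P).\hfill$\square$

Finally, for $L\ge1$,
\[
\frac1L\le\frac1{L+1}+\frac3{(L+1)(L+2)} .
\]
Eqs.~(\ref{eq:poisson}) and~(\ref{eq:vlower}) then give $\Pr(L\ge2)\le Nv\le1+3/N$.
So $Nv\to1$ as $N\to\infty$, and the ratio of the Poissonian radius to the multinomial one tends to one.

\end{document}
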